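# Doubly-Asynchronous Value Iteration at Its Optimal Rate: Removing the Coupon-Collector Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-asynchronous value iteration (DAVI) updates one state at a time and maximizes over only a sample of the actions. Tian, Young and Sutton (2022) showed that it finds an $\epsilon$-optimal policy with probability $1-\delta$ in $O(H\ln(SH/\delta)/q_{\min})$ iterations. Here $S$ is the number of states, $H$ is a horizon term, and $q_{\min}$ is the least probability of sampling a state-action pair. They asked whether the logarithmic factor is necessary. We show that it is not: under the same hypotheses, $(\sqrt H+\sqrt{\ln(S/\delta)})^2/q_{\min}$ iterations suffice. Our bound also allows adaptive sampling, and it improves when many actions are nearly optimal. For uniform sampling and sufficiently many states, we determine the worst-case number of iterations up to absolute constants for every discount factor, and up to a factor $1+o(1)$ as the discount factor tends to one. Finally, we show that the hypothesis on the initialization cannot be dropped. Without it, DAVI can need $e^{\Omega(S)}$ iterations, even with uniform sampling, a fixed discount factor and a fixed number of actions.

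## 1 Introduction

Value iteration (VI) solves a discounted Markov decision process (MDP) with $S$ states and $A$ actions by repeating the update

$$v(s)\leftarrow\max_{a}L^{v}(s,a),\qquad L^v(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s'),$$

at all states at once. Each sweep shrinks the error by a factor $\gamma$ and computes $SA$ look-ahead values $L^v(s,a)$. Asynchronous VI updates a single state per iteration, but it still examines all $A$ actions there.

Several methods examine only a sample of the actions. The sampled-max algorithm of Szepesvári and Littman (1996) does so at the price of a biased limit. Dai and Zhang (2026) give exact asymptotics for the bias of sampled maximization over continuous actions. Tian, Young and Sutton (2022) avoid the bias with *doubly-asynchronous value iteration* (DAVI), which compares $m$ sampled actions with the best action found so far. Their main theorem assumes a monotone initialization and a fixed sampling distribution. It states that, with probability $1-\delta$, the error has shrunk by $\gamma^l$ after

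$$l\left\lceil \ln\frac{Sl}{\delta}\Big/\ln\frac1{1-q_{\min}}\right\rceil \tag{1}$$

iterations. Their proof waits, for each contraction, until every state has sampled its optimal action, and so pays a coupon-collector logarithm $l$ times. They leave open whether this logarithm is necessary, for DAVI and for Asynchronous VI, and they suggest adaptive sampling as future work. We know of no later improvement of (1).

We analyze the same algorithm. With $H=l\ln(1/\gamma)/(1-\gamma)$, we replace (1) by

$$\frac{\big(\sqrt H+\sqrt{\ln(S/\delta)}\big)^2}{q_{\min}}. \tag{2}$$

The logarithm is thus paid only once. Our results are as follows.

- **Upper bound.** Theorem 2 proves a sharper form of (2). It allows adaptive sampling, and it replaces $q_{\min}$ by the rate at which nearly optimal actions are sampled.
- **Optimality.** Theorem 3 gives matching lower bounds for uniform sampling, including the exact leading constant as $\gamma\to1$. Theorem 4 shows that, for long horizons, adapting to the observed look-ahead values gains at most a constant factor in the worst case.
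- **Initialization.** Theorem 5 shows that no polynomial bound holds for arbitrary initializations.

Our starting point is to take expectations after each update. This is standard for randomized linear solvers (Leventhal and Lewis, 2010; Frommer and Szyld, 2022), and the resulting factor $1-q_{\min}(1-\gamma)$ is familiar from asynchronous Q-learning (Chen et al., 2021). We show that for DAVI it extends to a comparison of all increasing convex functions of the error, which gives the sharp tail. Theorem 5 builds on the observation of Williams and Baird (1993) that asynchronous policy iteration can cycle under a specially chosen update order; see also Bertsekas and Yu (2010). Our example keeps failing for exponentially long under a uniformly random order.

These are results about DAVI and Asynchronous VI. Solvers based on variance reduction or interior points have better worst-case running times than VI in broad regimes (Jin et al., 2025; see the overview in Graur et al., 2026), and we do not claim to improve on them.

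## 2 Background

An MDP has a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A$, rewards $r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. We write $P_{sa}v=\sum_{s'}p(s'|s,a)v(s')$. Inequalities between vectors and positive parts $(\cdot)_+$ are taken coordinatewise, and $\|\cdot\|$ is the maximum norm.

For a policy $\pi:\mathcal S\to\mathcal A$, let $T_\pi v(s)=L^v(s,\pi(s))$. This operator is monotone, and its iterates converge to the value function $v_\pi$. Let $v^*$ be the optimal value function and $\pi^*$ an optimal policy. A policy is *$\epsilon$-optimal* if $\|v^*-v_\pi\|\le\epsilon$. An action $a$ is *$\eta$-optimal at $s$* if $L^{v^*}(s,a)\ge v^*(s)-\eta$.

Given an initial vector $v_0$ and a failure probability $\delta\in(0,1)$, put

$$D=\|v^*-v_0\|,\qquad \Lambda=\ln\frac S\delta,\qquad H_{\gamma,\epsilon}=\frac{\ln(D/\epsilon)}{1-\gamma}.$$

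## 3 Value iteration with sampled states and actions

DAVI stores a vector $v_n$ and a policy $\pi_n$. We call $\pi_n(s)$ the *incumbent* at $s$.

**Algorithm 1 (DAVI; Tian et al., 2022).** Start from $(v_0,\pi_0)$. For $n=0,1,\dots$:

1. A sampler chooses a state $s_n$ and a set $\mathcal A_n$ of $m$ actions. The *candidates* are $\mathcal C_n=\mathcal A_n\cup\{\pi_n(s_n)\}$.
2. Set $v_{n+1}(s_n)=\max_{a\in\mathcal C_n}L^{v_n}(s_n,a)$.
3. Let $\pi_{n+1}(s_n)$ be a maximizer, keeping the incumbent if it is one. Leave all other states unchanged.

An iteration costs $O(mS)$ operations, and $m=A$ gives Asynchronous VI.

We allow the sampler to depend on the history $\mathcal F_n$ before iteration $n$. We write $p_{\min}$ and $q_{\min}$ for almost sure lower bounds on $\mathbb P(s_n=s\mid\mathcal F_n)$ and $\mathbb P(s_n=s,\,a\in\mathcal A_n\mid\mathcal F_n)$, valid for all $n,s,a$. *Uniform sampling* draws $s_n$ and $\mathcal A_n$ uniformly and independently at each iteration, so that $q_{\min}=m/(SA)$.

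## 4 Convergence

Theorem 1 compares the error of DAVI at each state with the error bound of VI after a binomial number of sweeps. We first state the definition, assumption and lemma that it needs.

**Definition 1 (Covering).** Let $q>0$ and $\eta\ge0$. The sampler is *$(q,\eta)$-covering* if each state $s$ has a fixed distribution $\mu(\cdot|s)$ on its $\eta$-optimal actions such that, almost surely, for all $n$ and all $f:\mathcal A\to[0,\infty)$,

$$\mathbb E\Big[\mathbf 1\{s_n=s\}\max_{a\in\mathcal C_n}f(a)\,\Big|\,\mathcal F_n\Big]\ \ge\ q\sum_a\mu(a|s)f(a). \tag{3}$$

This is a property of the conditional law of $(s_n,\mathcal C_n)$, so (3) also holds for $\mathcal F_n$-measurable $f$. We use two examples.

- Every sampler with $q_{\min}>0$ is $(q_{\min},0)$-covering. Take $\mu(\cdot|s)$ to be the point mass at $\pi^*(s)$.
- Suppose sampling is uniform and each state $s$ has a set $G(s)$ of $k$ actions that are $\eta$-optimal. Given that $\mathcal A_n$ meets $G(s)$, a random element of the intersection is uniform on $G(s)$. The intersection is empty with probability at most $(1-k/A)^m\le(1+km/A)^{-1}$. So the sampler is $(q,\eta)$-covering with

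$$1/q= S\big(1+A/(km)\big). \tag{4}$$

**Assumption 1 (Initialization).** $v_0\le T_{\pi_0}v_0$.

This includes all three initializations of Tian et al., since it holds for $v_0=-c\mathbf 1$ with $c\ge0$.

**Lemma 1 (Monotonicity; Tian et al., 2022).** *Under Assumption 1, for all $n$ we have $v_n\le v_{n+1}$, $v_n\le T_{\pi_n}v_n$, and $v_n\le v_{\pi_n}\le v^*$.*

*Proof.* See Appendix A.1. ∎

**Theorem 1 (Binomial comparison).** *Suppose Assumption 1 holds and the sampler is $(q,\eta)$-covering. Let*

$$u_n=\Big(v^*-v_n-\tfrac{\eta}{1-\gamma}\mathbf 1\Big)_+,\qquad B_n\sim\mathrm{Binomial}(n,q).$$

*Then for every $n$, every $s$ and every nondecreasing convex $\phi:[0,\infty)\to\mathbb R$,*

$$\mathbb E\,\phi(u_n(s))\le\mathbb E\,\phi(\gamma^{B_n}D).$$

*Proof.* By Lemma 1, $u_{n+1}\le u_n$. If $a$ is $\eta$-optimal at $s$, then

$$v^*(s)-L^{v_n}(s,a)-\tfrac\eta{1-\gamma}\ \le\ \gamma P_{sa}\Big(v^*-v_n-\tfrac\eta{1-\gamma}\mathbf 1\Big)\ \le\ \gamma P_{sa}u_n .$$

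Therefore

$$u_{n+1}(s)\le\gamma P_{sa}u_n\quad\text{if } s_n=s \text{ and } a\in\mathcal C_n \text{ is $\eta$-optimal at } s. \tag{5}$$

Fix $s$. Let $f(a)=\big(\phi(u_n(s))-\phi(\gamma P_{sa}u_n)\big)_+$ for $\eta$-optimal $a$, and let $f(a)=0$ otherwise. By (5) and $u_{n+1}\le u_n$,

$$\phi(u_{n+1}(s))\le\phi(u_n(s))-\mathbf 1\{s_n=s\}\max_{a\in\mathcal C_n}f(a).$$

Apply (3), drop the positive part, and use Jensen's inequality. This gives

$$\mathbb E[\phi(u_{n+1}(s))\mid\mathcal F_n]\le(1-q)\phi(u_n(s))+q\sum_{a,s'}\mu(a|s)\,p(s'|s,a)\,\phi(\gamma u_n(s')). \tag{6}$$

The weights in (6) are deterministic and nonnegative, since $f\equiv1$ in (3) gives $q\le1$.

We now use induction on $n$, simultaneously for all $s$ and $\phi$. The case $n=0$ holds because $u_0\le D\mathbf 1$. For the step, take expectations in (6) and apply the hypothesis to $\phi$ and to $x\mapsto\phi(\gamma x)$:

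$$\mathbb E\phi(u_{n+1}(s))\le(1-q)\,\mathbb E\phi(\gamma^{B_n}D)+q\,\mathbb E\phi(\gamma^{B_n+1}D)=\mathbb E\phi(\gamma^{B_{n+1}}D).\qquad∎$$

**Remark.** With $\eta=0$ and $\phi(x)=x$, we get $\mathbb E[v^*(s)-v_n(s)]\le(1-q(1-\gamma))^nD$. By monotonicity, $v_n\to v^*$ almost surely, also under adaptive sampling.

## 5 Convergence rate

Optimizing over the moments in Theorem 1 gives our main result.

**Theorem 2 (Convergence rate of DAVI).** *Suppose Assumption 1 holds and the sampler is $(q,\eta)$-covering. For real $l>0$, let*

$$H=\frac{l\ln(1/\gamma)}{1-\gamma},\qquad \Psi=\min_{\theta\ge\ln(1/\gamma)}\frac{l\theta+\Lambda}{1-e^{-\theta}}.$$

*(a) We have $\Psi\le(\sqrt H+\sqrt\Lambda)^2$. With probability at least $1-\delta$, for all $n\ge\Psi/q$,*

$$\|v^*-v_{\pi_n}\|\le\|v^*-v_n\|\le\gamma^lD+\frac\eta{1-\gamma}. \tag{7}$$

*(b) If $l$ is an integer, then with probability at least $1-\delta$, (7) holds for all $n\ge\big(l\ln(4eS)+2\ln(1/\delta)\big)/q$.*

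Taking $q=q_{\min}$ and $\eta=0$ in (a) gives (2). Part (b) is needed only for very small discount factors, roughly $\gamma<1/S$.

*Proof.* By Lemma 1, it suffices to show that $\mathbb P(\|u_n\|>\gamma^lD)\le\delta$ at the first admissible $n$. We may assume $D>0$.

(a) Let $\theta_0=\ln(1/\gamma)$, let $\theta\ge\theta_0$ attain the minimum, and put $\kappa=\theta/\theta_0\ge1$. Theorem 1 with $\phi(x)=x^\kappa$ gives

$$\mathbb E\,u_n(s)^\kappa\le D^\kappa(1-q+qe^{-\theta})^n\le D^\kappa e^{-nq(1-e^{-\theta})}.$$

By Markov's inequality and a union bound over the states,

$$\mathbb P(\|u_n\|>\gamma^lD)\le S\exp\big(l\theta-nq(1-e^{-\theta})\big),$$

which is at most $\delta$ when $nq\ge\Psi$.

To bound $\Psi$, write

$$g(\theta)=\frac{\theta}{1-e^{-\theta}}=\theta+\frac\theta{e^\theta-1}.$$

The last term is decreasing, so $g(\theta_0+x)\le g(\theta_0)+x$ for $x>0$. Also $1/(1-e^{-\theta_0-x})\le1+1/x$, and $H=l\,g(\theta_0)\ge l$. Choosing $x=\sqrt{\Lambda/l}$ gives

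$$\Psi\le H+2\sqrt{l\Lambda}+\Lambda\le(\sqrt H+\sqrt\Lambda)^2 .$$

(b) Divide the iterations into rounds. A round ends once every state has been updated during it with an $\eta$-optimal candidate. By (5) and monotonicity, each round multiplies $\|u_n\|$ by at most $\gamma$.

Apply (3) to the indicator of the $\eta$-optimal actions. Given the past, the length $\tau$ of a round satisfies

$$\mathbb P(\tau>y)\le S(1-q)^{\lfloor y\rfloor}\le eSe^{-qy}.$$

So $q\tau$ is stochastically at most $\ln(eS)$ plus a standard exponential variable, and $\mathbb Ee^{q\tau/2}\le\sqrt{4eS}$ given the past. Hence $l$ rounds take more than $n$ iterations with probability at most $(4eS)^{l/2}e^{-qn/2}\le\delta$. ∎

**Corollary 1 (Computational complexity of an $\epsilon$-optimal policy).** *Suppose Assumption 1 holds, $q_{\min}>0$ and $0<\epsilon<D$. Each of the following budgets yields an $\epsilon$-optimal policy with probability at least $1-\delta$.*

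*(a) $\big\lceil(\sqrt{H_{\gamma,\epsilon}}+\sqrt\Lambda)^2/q_{\min}\big\rceil$ iterations. Under uniform sampling this is $O(S^2A(H_{\gamma,\epsilon}+\Lambda))$ operations.*

*(b) $O\big(S^2(m+A/k)(H_{\gamma,\epsilon/2}+\Lambda)\big)$ operations, if sampling is uniform and every state has $k$ actions that are $(1-\gamma)\epsilon/2$-optimal.*

*(c) $O\big((H_{\gamma,\Delta}+\Lambda)/q_{\min}+(H_{\gamma,\epsilon}+\Lambda)/p_{\min}\big)$ iterations, if $0<\Delta<D$ and every state has exactly one $\Delta$-optimal action.*

*Proof.* See Appendix A.1. ∎

Table 1 compares the bounds. When $H_{\gamma,\epsilon}\ge\Lambda$, DAVI and Asynchronous VI have the same order of complexity as VI.

**Table 1.** Operations for an $\epsilon$-optimal policy under Assumption 1 and uniform sampling.

| Algorithm | Computational complexity | Reference |
|---|---|---|
| VI | $O(S^2A\lceil H_{\gamma,\epsilon}\rceil)$ | classical |
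| Asynchronous VI, DAVI | $O(S^2AH_{\gamma,\epsilon}\ln(SH_{\gamma,\epsilon}/\delta))$ | Tian et al. (2022) |
| Asynchronous VI, DAVI | $O(S^2A(H_{\gamma,\epsilon}+\ln(S/\delta)))$ | Corollary 1(a) |
| DAVI, $k$ nearly optimal actions per state | $O(S^2(m+A/k)(H_{\gamma,\epsilon/2}+\ln(S/\delta)))$ | Corollary 1(b) |

Part (b) saves a further factor of order $\min\{k,A/m\}$. Its bound is independent of $A$ when a constant fraction of the actions is nearly optimal. Tian et al. observed a speed-up of this kind in experiments. Part (c) shows that once the error is below the action gap, the rate depends only on how often states are sampled.

## 6 Hard instances

We now test Theorem 2 against three families of MDPs. They concern the rate, the choice of sampler, and the initialization. A *sink* is an absorbing state with zero reward.

### 6.1 Ladder MDPs

Fix $S,A,m,\gamma,\delta$ and an integer $l\ge1$. Let $N$ be the least $n$ such that DAVI with uniform sampling satisfies

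$$\mathbb P(\|v^*-v_n\|>\gamma^lD)\le\delta$$

for every MDP with these parameters and every initialization obeying Assumption 1.

**Theorem 3 (The rate is optimal).** *Let $A\ge2$, $1\le m\le A$, $\delta<1/5$ and $q=m/(SA)$.*

*(a) If $S>l^2$, then, with absolute implied constants,*

$$N=\Theta\!\left(\frac{l\,\big(1+\ln\min\{1/\gamma,S\}\big)+\Lambda}{q}\right).$$

*(b) Along any sequence of parameters with $l<S$, $S\to\infty$ and $\gamma\to1$,*

$$N=(1+o(1))\,\Psi/q.$$

*Proof.* The upper bounds follow from Theorem 2, using $g(\theta)\le1+\theta$.

A *ladder* has layers $1,\dots,d$ of $W$ states each. Each state has one action called *advance*. In layer 1, advance pays 1 and leads to a sink. In layer $j>1$, it pays 0 and leads to a uniformly random state of layer $j-1$. Every other action in layer $j$ leads to a sink and pays

$$r_j=\gamma^{j-1}\big(1-W^{-(j-1)}\big).$$

States outside ladders are sinks. Thus $v^*=\gamma^{j-1}$ on layer $j$. Start from $v_0=0$, so that $D=1$, and from a policy that never advances.

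Call a state *active* if its incumbent is advance. An inactive state in layer $j$ has value at most $r_j$. While layer $j-1$ contains an inactive state, the look-ahead value of advance in layer $j$ is at most

$$\gamma\,\frac{(W-1)\gamma^{j-2}+r_{j-1}}{W}=r_j,$$

so no state in layer $j$ becomes active. By induction on $j$, once all earlier layers are active, a state in layer $j$ becomes active exactly when advance is next sampled there. It then stays active, with value $\gamma^{j-1}$.

Until the whole ladder is active, the error is at least $(\gamma/W)^{d-1}$. The time this takes is a sum of independent geometric variables, with $d$ of them for each parameter $q,2q,\dots,Wq$. Its mean is $dh_W/q$, where $h_W=\sum_{i\le W}1/i$. Its variance is at most the square of its mean. By Cantelli's inequality, it exceeds half its mean with probability at least $1/5$. Hence

$$qN\ge dh_W/2\qquad\text{whenever } dW<S \text{ and } (\gamma/W)^{d-1}>\gamma^l. \tag{8}$$

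First take $d=\lceil l/2\rceil$ and $W=\min\{\lfloor1/\gamma\rfloor,\lfloor(S-1)/l\rfloor\}$. Then $(\gamma/W)^{d-1}\ge\gamma^{l-1}$, and

$$W+1\ge\min\{1/\gamma,S/l\}\ge\min\{1/\gamma,S\}^{1/2}.$$

Since $h_W\ge\max\{1,\ln(W+1)\}$, (8) gives the first term in (a).

Next take $d=1$ and $W=S-1$. Then (8) gives $qN\ge\frac12\ln S$. A given state of this ladder is still inactive after $N$ iterations with probability $(1-q)^N$. As $q\le1/2$, this forces $qN\ge\frac12\ln(1/\delta)$, which completes (a).

The lower bound in (b) uses many ladders of width one and is proved in Appendix A.2. ∎

### 6.2 Hidden-path MDPs

Call a sampler *value-based* if its choices depend on the rewards and transitions only through the look-ahead values that DAVI has computed so far. It may be randomized and may have $q_{\min}=0$. This class contains cyclic orders and all rules based on past and current value estimates.

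**Theorem 4 (Limits of adaptive sampling).** *Let $A\ge2$, let $1\le l<S$ be an integer, and let $0<\xi<1/2$. Fix a value-based sampler, $v_0=0$ and any $\pi_0$. There is an MDP with deterministic transitions on which, with probability at least $1-e^{-2\xi^2l}$,*

$$\|v^*-v_n\|>\gamma^lD\quad\text{for all}\quad n\le\Big(\frac12-\xi\Big)\frac{l(S-l)(A-1)}{m}.$$

*Proof.* Fix a sink $x_0$. Draw distinct states $x_1,\dots,x_l\ne x_0$ uniformly, and draw actions $a_j\ne\pi_0(x_j)$ uniformly and independently. The pair $(x_j,a_j)$ leads to $x_{j-1}$, and all other pairs lead to $x_0$. The only nonzero reward is $r(x_1,a_1)=1$. Thus $D=1$ and $v^*(x_l)=\gamma^{l-1}$.

Stage $j$ begins when stage $j-1$ ends, and it ends when $(x_j,a_j)$ is next sampled. Let $\tau_j$ be its length, with $\tau_j=\infty$ if it never ends or never begins. We have $v_n(x_l)=0$ until stage $l$ ends.

Before the final iteration of stage $j$, all computed look-ahead values agree with those in the MDP where pairs $j,\dots,l$ pay 0 and lead to $x_0$. Condition on the algorithm's random seed and on the first $j-1$ pairs. Then the earlier stages, and the sequence of choices in stage $j$ up to its end, are fixed. Meanwhile $(x_j,a_j)$ is uniform on at least $M=(S-l)(A-1)$ pairs. So $\tau_j\le t$ has conditional probability at most $mt/M$.

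Hence $Y_j=\min\{1,m\tau_j/M\}\in[0,1]$ has conditional mean at least $1/2$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\sum_jY_j\le(\tfrac12-\xi)l\Big)\le e^{-2\xi^2l}.$$

Outside this event, $\sum_j\tau_j>(\frac12-\xi)lM/m$. Averaging over the random MDP yields a fixed one with the stated property. ∎

### 6.3 Ring MDPs

A *ring* has states $\mathbb Z/S\mathbb Z$ and two kinds of action. At state $i$, a *move* action pays 1 and leads to $i-1$, and a *stay* action pays 0 and remains at $i$. Thus $v^*=\frac1{1-\gamma}\mathbf 1$.

We use the optimistic initialization $v_0=\frac1{1-\gamma}\mathbf 1$, together with a policy $\pi_0$ that always stays. The initial values are exactly optimal, but Assumption 1 fails.

**Theorem 5 (Exponential time without Assumption 1).** *There are absolute constants $C,c>0$ with the following property. Suppose $S\ge C$, $A/m\ge C$ and $\gamma\ge1-1/C$. Then there is a ring on which DAVI, initialized as above and sampling uniformly, satisfies with probability at least $1-e^{-cS}$*

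$$\|v^*-v_n\|\ge1\quad\text{and}\quad\|v^*-v_{\pi_n}\|=\frac1{1-\gamma}\qquad\text{for all } CS\le n\le e^{cS}.$$

*Proof.* See Appendix A.3. ∎

The idea is that a staying state loses value at each update. The state behind it sees this loss before its own value reflects it, and so switches to staying as well. The wrong action spreads around the ring faster than sampling corrects it.

### 6.4 Discussion

Suppose $\gamma\to1$, $A\to\infty$ and $\Lambda\ll l\ll S$. By Theorem 3(b), the worst case of uniform sampling is $(1+o(1))\,lSA$ sampled actions, which is the number examined by $l$ sweeps of VI. By Theorem 4, no value-based sampler improves this by more than a factor $2+o(1)$.

The initialization has a much larger effect. Without Assumption 1, Asynchronous VI loses a factor of order $\ln A$ per contraction (Appendix B), and DAVI with small $m/A$ can take exponential time. This is consistent with the almost sure convergence from any initialization stated by Tian et al., which comes with no rate.

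Any initialization can be repaired with $S$ look-ahead evaluations by a standard shift. Subtracting $\|(v_0-T_{\pi_0}v_0)_+\|/(1-\gamma)$ from every coordinate of $v_0$ makes Assumption 1 hold.

## 7 Conclusion

From a monotone initialization, DAVI needs $O((H+\ln(S/\delta))/q_{\min})$ iterations, so the multiplicative logarithm in its earlier analysis is unnecessary. Theorem 2 is optimal in the worst case for uniform sampling, and its initialization hypothesis cannot be removed.

Two questions remain. We do not determine the exact leading constant when $\gamma$ is fixed. Also, the constant $C$ in Theorem 5 is very large, and we do not know at which values of $\gamma$ and $m/A$ the exponential behavior begins.

## Appendix A. Auxiliary proofs

### A.1 Monotonicity and computational complexity

*Proof of Lemma 1.* Suppose $v_n\le T_{\pi_n}v_n$, as holds for $n=0$. The incumbent is a candidate, so $v_{n+1}\ge v_n$. Moreover $v_{n+1}\le T_{\pi_{n+1}}v_n$, with equality at $s_n$ and by the hypothesis elsewhere. Monotonicity of $T_{\pi_{n+1}}$ gives $v_{n+1}\le T_{\pi_{n+1}}v_{n+1}$, which completes the induction. Applying $T_{\pi_n}$ repeatedly to $v_n\le T_{\pi_n}v_n$ gives $v_n\le v_{\pi_n}\le v^*$. ∎

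*Proof of Corollary 1.* For (a), apply Theorem 2(a) with $\gamma^lD=\epsilon$, so that $H=H_{\gamma,\epsilon}$. For (b), take $\gamma^lD=\epsilon/2$ and $\eta=(1-\gamma)\epsilon/2$, and use (4).

For (c), after $O((H_{\gamma,\Delta}+\Lambda)/q_{\min})$ iterations we have $\|v^*-v_n\|\le\Delta$ with probability at least $1-\delta/2$. From then on, Lemma 1 gives

$$L^{v^*}(s,\pi_n(s))\ge L^{v_n}(s,\pi_n(s))\ge v_n(s)\ge v^*(s)-\Delta,$$

so $\pi_n=\pi^*$. Since the incumbent is always a candidate, the rest of the run is $(p_{\min},0)$-covering. Its starting point satisfies Assumption 1 and has error at most $D$. Apply Theorem 2(a) to it with failure probability $\delta/2$. ∎

### A.2 The exact constant

*Proof of the lower bound in Theorem 3(b).* Use $\nu=\lfloor(S-1)/l\rfloor\ge S/(2l)$ disjoint ladders of depth $l$ and width 1. The *front* of a ladder is its first inactive state, or its last state if all are active. An iteration *hits* a ladder if it samples advance at the front.

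Given the past, each ladder is hit with probability $q$, and these events are disjoint. So the hit counts $X_1,\dots,X_\nu$ after $n$ iterations are coordinates of a multinomial vector. If some $X_i<l$, the error is at least $\gamma^{l-1}$.

Multinomial coordinates are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb P(X_i\ge l\text{ for all }i)\le\prod_i\mathbb P(X_i\ge l)$. With $\beta_n=\mathbb P(B_n<l)$, the failure probability is therefore at least $1-e^{-\nu\beta_n}$. Since $1-e^{-2\delta}>\delta$,

$$\beta_n\ge4l\delta/S=4le^{-\Lambda}\quad\Longrightarrow\quad N>n. \tag{9}$$

Let $I(x)=x-l-l\ln(x/l)$, and let $\psi>l$ solve $I(\psi)=\Lambda$. Then $\psi\ge\Lambda\to\infty$. At $\theta=\ln(\psi/l)$, the function minimized in the definition of $\Psi$ equals $\psi$. If $\theta\ge\theta_0$, this gives $\Psi\le\psi$. Otherwise, using $g\ge1$,

$$\Psi\le l\,g(\theta_0)+\frac\Lambda{1-e^{-\theta_0}}\le g(\theta_0)\Big(l\,g(\theta)+\frac\Lambda{1-e^{-\theta}}\Big)=g(\theta_0)\,\psi.$$

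As $\gamma\to1$ we have $g(\theta_0)\to1$. So it suffices to show, for each fixed $\xi\in(0,1)$, that eventually $qN\ge(1-\xi)\psi$.

*Case 1: $\psi\le(1+\xi)l$.* Take $n=\lfloor(1-\xi)\psi/q\rfloor$. Then $\mathbb EB_n\le(1-\xi^2)l$, and Chebyshev's inequality gives $\beta_n\ge1-1/(\xi^4l)$. Since $l\ge\psi/2\to\infty$, eventually $\beta_n\ge4/5\ge4l\delta/S$. Now apply (9).

*Case 2: $\psi>(1+\xi)l$.* Take $x=\psi/(1+\xi)>l$ and $n=\lceil x/q\rceil$. Using $(n-l)q\ge x(1-q)$ and $l!\le el(l/e)^l$,

$$\beta_n\ge\mathbb P(B_n=l-1)\ge\frac{x^{l-1}}{(l-1)!}(1-q)^{n+l}\ge\frac{1}{ex}\,e^{-I(x)-O(qx)}.$$

Moreover,

$$\Lambda-I(x)=\int_x^{(1+\xi)x}\Big(1-\frac ly\Big)dy\ge\big(\xi-\ln(1+\xi)\big)x.$$

Since $q\le1/S\to0$ and $x\to\infty$, eventually $\beta_ne^\Lambda\ge4x\ge4l$. By (9), $qN>x\ge(1-\xi)\psi$. ∎

### A.3 The exponential lower bound

We use a block construction of the kind developed for the contact process (Durrett, 1995). We also need the following finite form of the Lipschitz percolation argument of Dirr et al. (2010).

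**Lemma 2 (A path of good cells).** *Let each cell $(t,x)\in\{0,\dots,K-1\}\times\{1,\dots,J\}$ be randomly good or bad. Suppose every set $F$ of cells is entirely bad with probability at most $48^{-|F|}$. Then, with probability at least $1-2K16^{-J}$, there are good cells $(t,x_t)$, $0\le t<K$, with $|x_{t+1}-x_t|\le1$.*

*Proof.* Add a row at height $x=0$. Consider paths in the enlarged grid that start in this row and use two kinds of step:

- up from $(t,x)$ to $(t,x+1)$, allowed only if $(t,x+1)$ is bad;
- down from $(t,x)$ to $(t\pm1,x-1)$, always allowed.

If height $J$ is reachable, then it is reached by a self-avoiding path. Such a path with $d$ down steps enters $J+d$ distinct bad cells by up steps. So height $J$ is reachable with probability at most

$$K\sum_{d\ge0}3^{J+2d}\,48^{-(J+d)}\le2K16^{-J}.$$

Otherwise, let $z(t)<J$ be the greatest reachable height in column $t$. The down steps give $|z(t+1)-z(t)|\le1$, and $(t,z(t)+1)$ is good by maximality. Take $x_t=z(t)+1$. ∎

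*Proof of Theorem 5.* Give every state the same number of move actions, to be chosen in Step 3. Call an update *marked* if $\mathcal A_n$ contains a move action, and *plain* otherwise. Let $\rho$ be the probability that an update is marked.

Run the iterations at the times of a Poisson process of rate $S/\rho$. Then each state receives marked updates at rate 1 and plain updates at rate $\lambda=1/\rho-1$, and all these Poisson processes are independent. Call a state *stuck* if its incumbent is a stay action. By induction, $0\le v_n\le v^*$ for all $n$.

**Step 1: local rules.** The first two rules follow directly from the algorithm.

- **(R1)** A plain update of a stuck state leaves it stuck and multiplies its value by $\gamma$.
- **(R2)** After a marked update, the state has value at least 1. A plain update multiplies the value by at least $\gamma$.

A *transfer at $i$* is a run of six consecutive updates of the pair $\{i-1,i\}$, all plain, in the order $i,\ i-1,\ i-1,\ i-1,\ i-1,\ i$.

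- **(R3)** Let $\gamma\ge0.9$. If $i-1$ is stuck with value $y\ge1/2$ when a transfer at $i$ begins, then $i$ is stuck when it ends.

If $i$ is stuck after the first of the six updates, (R3) follows from (R1). Otherwise its incumbent is a move action and its value is $1+\gamma y$. At the sixth update, staying has look-ahead value $\gamma(1+\gamma y)$ and moving has look-ahead value $1+\gamma^5y$. The difference is

$$(1-\gamma)\big[y(\gamma^2+\gamma^3+\gamma^4)-1\big]>0,$$

so $i$ becomes stuck.

**Step 2: cells.** Let $R$ be a positive integer, $w=2R$ and $J=\lfloor S/w\rfloor-3$. For $t\ge0$ and $1\le x\le J$, cell $(t,x)$ has *base* $b=(x+2t)w \bmod S$ and states $b,b+1,\dots,b+3w$. The cell is *good* if the following four conditions hold.

- **(G1)** Either $t=0$, or each of its states has a marked update during $((t-1)R,tR]$.
- **(G2)** Each of its states has at most $4\lambda R$ plain updates during $((t-1)R,(t+1)R]$.
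- **(G3)** Place a token on $b$ at time $tR$, and move it from its current state $i$ to $i+1$ whenever $i$ has a marked update. The token makes at most $w$ steps by time $(t+1)R$.
- **(G4)** Cut $(tR,(t+1)R)$ at the marked updates of the cell's states. Each resulting open interval contains transfers at $b+1,\dots,b+3w$, each ending before the next begins.

**Step 3: constants.** Condition (G1) fails with probability at most $(6R+1)e^{-R}$. The token steps at rate 1, so (G3) fails with probability at most $1/R$ by Chebyshev's inequality. Fix $R$ so that these two bounds sum to at most $\frac12 48^{-8}$.

Now let $\lambda\to\infty$. The probability of (G2) tends to 1 by Chebyshev's inequality. For (G4), condition on the marked updates, whose law does not depend on $\lambda$. Almost surely they give finitely many intervals of positive length. Split each interval into $3w$ equal parts.

In the $j$-th part, the number of plain updates of $\{b+j-1,b+j\}$ tends to infinity in probability, and they are assigned to the two states by independent fair coins. So this part contains a transfer at $b+j$ with probability tending to 1. By dominated convergence, the probability of (G4) tends to 1.

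These probabilities do not depend on $\gamma$, or on $S$ once $J\ge1$. Hence there is an absolute constant $\rho_0\in(0,1/2]$ such that each cell is bad with probability at most $48^{-8}$ whenever $0<\rho\le\rho_0$.

Changing one stay action into a move action increases $\rho$ by at most $m/A\le 1/C$. So for large $C$ we can choose the number of move actions to make $\rho\in[\rho_0/2,\rho_0]$. We also take $C$ large enough that $J\ge1$, $\gamma\ge0.9$ and $\gamma^{8R/\rho_0}\ge1/2$. In particular, $\gamma^{4\lambda R}\ge1/2$.

**Step 4: good cells pass on stuck states.** Suppose $(t,x)$ is good and its base is stuck at time $tR$. By (G1), (G2) and (R2), every state of the cell has value at least $1/2$ throughout $[tR,(t+1)R]$. For $t=0$ we use $v_0\ge\mathbf 1$ in place of (G1).

Consider the intervals of (G4) in order, and suppose the token is on a stuck state when one begins. The cell has no marked updates inside the interval. By (R1), (R3) and (G4), all states from the token to $b+3w$ are stuck just before it ends.

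The next marked update changes only one state. If that is not the token's state, the token remains on a stuck state. If it is, the token steps to the next state, which lies in the cell by (G3) and is stuck.

So the token is on a stuck state throughout $[tR,(t+1)R]$. By (G3), the states $b+w$, $b+2w$ and $b+3w$ are stuck at time $(t+1)R$. These include the base of every cell $(t+1,x')$ with $|x'-x|\le1$.

**Step 5: percolation.** Whether a cell is good depends only on the updates of its states during $((t-1)R,(t+1)R]$. Divide the cells into eight classes according to $(t\bmod2,\ x\bmod4)$. Two cells in the same class have disjoint time windows or disjoint sets of states; the choice of $J$ rules out overlap around the ring. So the cells in one class are mutually independent.

Any set $F$ has at least $|F|/8$ cells in one class. It is therefore entirely bad with probability at most $48^{-|F|}$. Apply Lemma 2 with $K=4^J$. With probability at least $1-2\cdot4^{-J}$ there is a path of good cells.

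All states are stuck at time 0, so Step 4 gives a stuck state $i$ at every time in $[R,KR]$. By (G1), this state has already been updated. Its value is then the look-ahead value of a stay action at its last update, which is at most $\gamma/(1-\gamma)=v^*(i)-1$. The current policy has value 0 at $i$. Both conclusions of the theorem therefore hold throughout $[R,KR]$.

Finally, the number of iterations by time $y$ is Poisson with mean $yS/\rho$. With probability $1-e^{-\Omega(S)}$, fewer than $2RS/\rho$ iterations occur by time $R$, and at least $KRS/(2\rho)$ occur by time $KR$. Since $K=e^{\Omega(S)}$, the theorem follows for $C$ large enough and $c$ small enough. ∎

## Appendix B. Asynchronous VI from an arbitrary initialization

Under Assumption 1, Theorems 2 and 3 apply to Asynchronous VI by taking $m=A$. Without that assumption a logarithm remains, but it is the logarithm of the number of actions.

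**Theorem 6 (Convergence rate of Asynchronous VI).** *Let $m=A\ge2$ and $\gamma\ge1/2$, and let $l\ge1$ be an integer. Draw the states independently from a fixed distribution with least probability $p_{\min}>0$.*

*(a) For every $v_0$ and every $n\ge2(l\ln(2A)+\Lambda)/p_{\min}$, we have $\|v^*-v_n\|\le\gamma^lD$ with probability at least $1-\delta$.*

*(b) If $A\le S$ and sampling is uniform, there are an MDP and a $v_0$ for which reaching this accuracy takes more than $\frac12lS\ln A$ iterations with probability at least $1/5$.*

*Proof.* (a) Here let $u_n=|v_n-v^*|$. Choose $\kappa\ge1$ with $\gamma^\kappa=1/(2A)$. An update at $s$ gives $u_{n+1}(s)\le\gamma\max_aP_{sa}u_n$. By Jensen's inequality,

$$u_{n+1}(s)^\kappa\le\frac1{2A}\sum_aP_{sa}(u_n^\kappa).$$

Thus $M_n=\max_s\mathbb E\,u_n(s)^\kappa$ satisfies $M_{n+1}\le(1-p_{\min}/2)M_n$. By Markov's inequality and a union bound, the failure probability is at most $S(2A)^le^{-np_{\min}/2}\le\delta$.

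(b) Let all rewards be zero, let action $a\in\{1,\dots,A\}$ lead to state $a$, and take $v_0=\mathbf 1$, so that $D=1$. A round ends once each of the states $1,\dots,A$ has been updated during it. By induction, the largest value among these states is $\gamma^{j-1}$ until round $j$ ends, at which point all of them equal $\gamma^j$.

The error therefore exceeds $\gamma^l$ until $l$ rounds have ended. This time is a sum of independent geometric variables with total mean $lSh_A\ge lS\ln A$. As in (8), it exceeds half its mean with probability at least $1/5$. ∎
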